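# Noise smoothness and the complexity of global order-value optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a model with $n$ parameters to $m$ observations while discarding $o$ outliers is an order-value optimization problem. When $o$ is unknown, one such problem arises for each $o$. This paper studies their global solution for fixed $n$, box constraints, polynomial models of bounded degree and magnitude, and independent observations that carry noise of unit scale. No identifiability condition is imposed. For a class of analytic noise densities that includes the Gaussian, logistic, and Student laws, a method is given that, with high probability, finds exact global minimizers for all $o\le m/2$ in $m(\ln m)^{O(1)}$ expected real-number operations in total. If the densities have $s-1\ge 1$ derivatives that are bounded relative to the density, the cost is $m^{n/(2s)+3/2}(\ln m)^{O(1)}$. Conversely, for $n>2s$, a cost of $m^{n/(2s)-\epsilon}$ for a single $o$ would refute the randomized strong exponential time hypothesis in the same model of computation.

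**Keywords:** Order-value optimization, least quantile of squares, global optimization, smoothed analysis, complexity.

**Mathematics Subject Classification:** 90C26, 90C60, 68Q25, 62F35.

## 1 Introduction

The $p$th order-value function of $f_1,\dots,f_m$ assigns to $x$ the $p$th smallest of the numbers $f_1(x),\dots,f_m(x)$. Its minimization is the order-value optimization (OVO) problem [2, 17]. If the $f_i$ are the residuals of a model with parameters $x\in\mathbb R^n$, a global minimizer is a best fit that ignores $o=m-p$ observations. In statistics this is the least quantile of squares estimator, and $p\approx m/2$ gives the least median of squares [21].

In [1], Álvarez and Birgin bounded the cost of finding approximately stationary points of the OVO problem. They also estimated the number of outliers by looking for a sudden drop of the optimal value as a function of $o$, with up to $10^6$ observations. That procedure calls for global minimizers, and for many values of $o$. In their large experiments it was approximated by multistart on a grid of values of $o$. We ask what it costs to carry it out exactly.

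The worst-case results are discouraging. In [15], OVO over a polytope was proved strongly NP-hard. In [12], least median of squares linear regression with $n$ coefficients was solved in time $O(m^n\log m)$, and a nearly matching conditional lower bound was given. In [8], maximizing the number of residuals below a threshold was proved W[1]-hard with respect to $n$. Practical global strategies include tunneling [3], branch and bound [19], and mixed-integer programming [7].

We adopt the viewpoint of smoothed analysis [6, 22]. An adversary chooses the models and the locations of the observations, including the outliers, and then each observation receives independent noise. For fixed $n$, polynomial models of bounded degree and magnitude on a box, and noise of unit scale, we prove the following. Assumptions A1 and A2 give the precise conditions.

1. For analytic noise densities, such as the Gaussian, *all* the problems with $p\ge m/2$ are solved exactly, with high probability, at a *total* expected cost of $m(\ln m)^{O(1)}$ (Theorem 3.2). Up to logarithms, this is the cost of reading the data.
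2. For densities with $s-1\ge1$ relatively bounded derivatives, the same task costs $m^{n/(2s)+3/2}(\ln m)^{O(1)}$ (Theorem 3.2).
3. Under the randomized strong exponential time hypothesis, and for $n>2s$, no exponent below $n/(2s)$ is possible in item 2, even for affine models and a single $p$ (Theorem 4.1). For Laplace noise and $n>6$, no exponent below $n/6$ is possible (Theorem 4.2).

Under that hypothesis, the exponent for each smoothness class is therefore determined to within $3/2$. In particular, Gaussian and Laplace errors lead to very different complexities. This contrasts with the analysis of [6], where a bound on the density is the relevant parameter.

Several ingredients come from earlier work. Square-root fluctuations of residual counts underlie [16], and conflict lists are standard in computational geometry [9]. Bounding a search tree by the expected number of near-optimal points of a random function appears, for one-dimensional Brownian motion, in [13]. Lemma 3.4 is in the spirit of the isolation lemmas of [6], and Lemma 3.5 is a discrete form of the talweg argument used in [10]. Hiding small bumps in a smooth function is a classical device for lower bounds [20].

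Section 2 states the problem and the method. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 discusses limitations.

**Notation.** The dimension $n$ and the smoothness order $s\in\{2,3,\dots,\infty\}$ are fixed. Constants in $O(\cdot)$, including those in exponents, may depend on them. Lipschitz constants refer to the maximum norm, and $a_+=\max\{a,0\}$.

## 2 Interpolation-based branch-and-bound method

After rescaling, the box is $\Omega=[0,1]^n$. Given models $r_i:\Omega\to\mathbb R$ and observations $y_i$, let $f_i(x)=|y_i-r_i(x)|$, and let $F_p(x)$ be the $p$th smallest of these values. We consider the problems

$$\text{Minimize } F_p(x)\ \text{ subject to } x\in\Omega, \tag{1}$$

with optimal values $v_p$. Squaring the residuals, as in [1], does not change the minimizers.

All size bounds are collected in one integer $L\ge\max\{\ln m,L_0\}$, where $L_0\ge 28$ is a sufficiently large constant that depends on $n$ and $s$. We write $M=(L^3+1)^{n+1}\ge L^6$.

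**Assumption A1.** *Each $r_i$ is a deterministic polynomial of degree at most $L$, and $|r_i|\le L$ on $\Omega$.*

**Assumption A2.** *The $y_i$ are independent, with densities $\pi_i$. For each $i$ there is an interval $H_i\subset[-e^{L^2},e^{L^2}]$ on which $\pi_i>0$ and*

$$|\pi_i^{(j)}|\le j!\,L^j\,\pi_i\quad\text{for }1\le j<s,$$

*and the probability that $[y_i-1,y_i+1]\not\subset H_i$ is at most $e^{-L^{3/2}}$. For finite $s$, the last derivative may be a weak one.*

For example, let $y_i$ be $\mu_i$ plus standard noise, where the $\mu_i\in[-e^L,e^L]$ are arbitrary. The Gaussian density satisfies $|\pi(u+w)|\le2\pi(u)$ for real $|u|\le L/4$ and complex $|w|\le2/L$. Cauchy's estimates then give Assumption A2 with $s=\infty$. The same argument applies, for all real $u$, to the logistic law and to each Student law. Laplace noise satisfies Assumption A2 with $s=2$.

The bounds quoted in the introduction correspond to $L=O(\ln m)$. The method receives $L$ and $s$, but it does not know the densities or the $\mu_i$.

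We count arithmetic operations and comparisons on real numbers. The real roots of a univariate polynomial of degree $\Delta$ are available at cost $\Delta^{O(1)}$. Two published results will be used throughout.

**Fact 2.1** ([5, Chapters 7, 11, and 14]). *In a fixed number $j$ of variables, $r$ polynomials of degree at most $\Delta$ realize $O(r\Delta)^j$ sign vectors. With $(r\Delta)^{O(1)}$ operations one can find a point for each sign vector, and minimize such a polynomial over a compact union of sign classes. Eliminating the quantifiers from a formula in these polynomials produces $(r\Delta)^{O(1)}$ polynomials of degree $\Delta^{O(1)}$.*

**Fact 2.2** (barycentric spanners [4]). *Let $X\subset\mathbb R^M$ be compact. With $M^{O(1)}$ linear optimizations over $X$ and $M^{O(1)}$ further operations, one can find a basis of $\operatorname{span}X$, contained in $X$, in which every element of $X$ has coordinates in $[-2,2]$.*

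If $X$ does not span $\mathbb R^M$, its span is found first, by repeatedly optimizing functionals that vanish on the points already found.

### 2.1 The local problem

Let $Z=[0,1]^{n+1}$. We write $z=(u,t)$ and call $t\in[0,1]$ the *level* of $z$. A *local problem* consists of numbers $\xi_1,\dots,\xi_k\in[-2,2]$ and polynomials $b_1,\dots,b_k$ of degree at most $L$, where $1\le k\le m$. On $Z$, each $b_i$ is 1-Lipschitz, strictly increasing in $t$, and bounded by 1 in absolute value. Define

$$N(z)=|\{i\mid \xi_i\le b_i(z)\}|,\qquad N^*(t)=\max_u N(u,t).$$

A point $z$ of level $t$ is *$\eta$-optimal* if $N(z)\ge N^*(t)-\eta$, and *optimal* if this holds with $\eta=0$. A list of points is *complete* if, for every $z\in Z$, it contains a point $z'$ of no higher level with $N(z')\ge N(z)$. The task is to compute a complete list.

**A metric.** Apply Fact 2.2 to the set of polynomials $\sum_i\pm b_i$, over which linear optimization costs $O(kM)$. Let $P_1,P_2,\dots$ be the resulting basis, and write $b_i=\sum_jc_{ij}P_j$. Choosing the signs to be those of $c_{1j},\dots,c_{kj}$ shows that $\sum_i|c_{ij}|\le2$. Put

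$$d(z,z')=\max_j|P_j(z)-P_j(z')|,\qquad \omega_i=\sum_j|c_{ij}|.$$

Then

$$|b_i(z)-b_i(z')|\le\omega_i\,d(z,z'),\qquad \sum_i\omega_i\le2M,\qquad d(z,z')\le\sum_i|b_i(z)-b_i(z')|. \tag{2}$$

**Cells.** Let $\Gamma=\lceil k^{1/(2s)}\rceil$, so that $\Gamma=1$ if $s=\infty$. Let $\rho_0$ be the least power of two with $\rho_0\ge k/\Gamma$. For $\rho\in\{\rho_0,\rho_0/2,\dots,1\}$, the *label* of $z$ at size $\rho$ consists of the integers $\lfloor P_j(z)/\rho\rfloor$ and $\lfloor\Gamma z_l\rfloor$.

Each label attained on $Z$ defines a *cell* $C$. This is the compact subset of $Z$ obtained by making the inequalities that describe the label nonstrict. Cells with different labels are counted as different. A cell has diameter at most $\rho$ for $d$, and at most $1/\Gamma$ in the maximum norm. Its *children* are the cells of size $\rho/2$ whose labels refine its own.

By Fact 2.1, a cell has $L^{O(1)}$ children, and they can be listed in $L^{O(1)}$ operations. The same holds for the cells of size $\rho_0$ within each cube of side $1/\Gamma$, since that cube has $d$-diameter at most $k/\Gamma$. The listing provides a point $w_C$ that has the label of $C$ and does not depend on $\xi$. Fact 2.1 also shows that, for $A\ge1$,

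$$\text{at most } L^{O(1)}(A+\Gamma)^{n+1}\text{ labels of size $\rho$ occur in a $d$-ball of radius } A\rho. \tag{3}$$

The *conflict list* of $C$ is

$$I(C)=\{i\mid |\xi_i-b_i(w_C)|\le2\omega_i\rho\}.$$

By (2), the indices outside $I(C)$ contribute a constant to $N$ on $C$, and $I(C)$ contains the conflict lists of the children of $C$. We store that constant with the list.

**Interpolation.** Apply Fact 2.2 to the image of $C$ under the vector of monomials of degree at most $L^3$. This gives at most $M$ nodes $z^j\in C$ and polynomials $\lambda_j$ of degree at most $L^3$ such that, on $C$,

$$|\lambda_j|\le2\quad\text{and}\quad Q=\sum_jQ(z^j)\lambda_j\ \text{ whenever }\deg Q\le L^3. \tag{4}$$

Define $A_C=\sum_jN(z^j)\lambda_j$. For an integer $q$, let $t_C(q)$ be the least level of a point of $C$ with $A_C\ge q$, with $\min\emptyset=\infty$. The tolerance at size $\rho$ is

$$E_\rho=\big\lceil13M^2\sqrt{\Gamma\rho}\,\big\rceil .$$

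**Algorithm 2.1.** A local problem is given.

**Step 1.** Compute the $P_j$ and the $\omega_i$. Set $\rho\leftarrow\rho_0$, and let $\mathcal C$ be the family of all cells of that size.

**Step 2.** For each $C\in\mathcal C$, compute $I(C)$, $A_C$, and $t_C(q)$ for the integers $q$ with $\lfloor\min_CA_C\rfloor\le q\le\max_CA_C$. These values determine $\bar t(q)=\min_{C\in\mathcal C}t_C(q)$ for every $q$.

**Step 3.** Retain $C$ if $t_C(q)<\bar t(q+2E_\rho+1)$ for some $q$ in its range. Otherwise, discard it.

**Step 4.** If $\rho>1$, let $\mathcal C$ consist of the children of the retained cells, set $\rho\leftarrow\rho/2$, and go to Step 2.

**Step 5.** For each retained cell $C$ and each value $q$ taken by $N$ on $C$, output a point of least level in $\{z\in C\mid N(z)\ge q\}$, together with its value of $N$.

### 2.2 Reduction to local problems

Let $h=L^{-2}$, and divide $\Omega$ into cubes of side $\ell=1/(4nL^5)$. A *block* consists of such a cube, with lowest corner $x^0$, and a number $a\in(h/2)\mathbb Z$ with $a\ge2h$. A point $(u,t)\in Z$ represents the parameters $x=x^0+\ell u$ and the threshold $\tau=a+ht/2$. Put $e_i=y_i-r_i(x^0)$, let $\sigma_i\in\{-1,1\}$ be its sign, and define

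$$\xi_i=\frac{|e_i|-a}{h},\qquad b_i(u,t)=\frac t2+\sigma_i\frac{r_i(x)-r_i(x^0)}h .$$

By Markov's inequality for polynomials, $r_i$ is $2nL^3$-Lipschitz. So the second term of $b_i$ is $\frac12$-Lipschitz in $u$ and bounded by $\frac12$. We have $f_i(x)=\big||e_i|-\sigma_i(r_i(x)-r_i(x^0))\big|$, and the expression inside the outer absolute value is at least $-h/2>-\tau$. Therefore

$$f_i(x)\le\tau\iff\xi_i\le b_i(u,t), \tag{5}$$

and equality on the left implies equality on the right.

The indices with $|\xi_i|\le2$ form the local problem of the block. The block is *nonempty* if there is such an index. The remaining indices contribute a constant to the number of residuals that are at most $\tau$.

**Algorithm 2.2.** The $r_i$, the $y_i$, $L$, and $s$ are given.

**Step 1.** If $m\le L^3$, solve all the problems (1) by Fact 2.1 and stop. If some $|y_i|>3^{L^2}$, stop with failure.

**Step 2.** Apply Algorithm 2.1 to every nonempty block. Convert each output point into a triple $(x,\tau,q)$, where $q=|\{i\mid f_i(x)\le\tau\}|$.

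**Step 3.** For each $p$, return the pair $(x,\tau)$ of a triple with the least $\tau$ among those with $q\ge p$, if there is one.

## 3 Correctness and complexity

A local problem is *regular* if the $b_i$ are deterministic and the $\xi_i$ are independent, with positive densities $\hat\pi_i$ on $[-2,2]$ such that

$$|\hat\pi_i^{(j)}|\le j!\,2^{-j}\,\hat\pi_i\quad\text{for }1\le j<s. \tag{6}$$

In particular, $\ln\hat\pi_i$ is $\frac12$-Lipschitz and $1/30\le\hat\pi_i\le2$. Up to and including Theorem 3.1, we consider a regular local problem.

A probability is *negligible* if it is at most $\exp(-L^{3/2}+O(L))$. Since $k\le e^L$, there are $e^{O(L)}$ cells in total, and a union bound over them preserves negligibility.

The first three lemmas show that pruning is safe and that only cells with nearly optimal points survive.

**Lemma 3.1.** *Let $\beta_i,\beta_i':Z\to[-2,2]$ be deterministic and 2-Lipschitz. Put*

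$$Y(z,z')=\sum_i\big(\mathbf 1_{\xi_i\le\beta_i(z)}-\mathbf 1_{\xi_i\le\beta'_i(z')}\big),\qquad S(z,z')=\sum_i|\beta_i(z)-\beta'_i(z')|.$$

*Except with negligible probability, $|Y-\mathbb EY|\le\sqrt{M(1+S)}$ on all of $Z\times Z$.*

*Proof.* For a fixed pair, the summands of $Y$ are independent and bounded by 1, with total variance at most $2S$. Bernstein's inequality gives $|Y-\mathbb EY|=O(L\sqrt S+L^2)$ with probability at least $1-2e^{-L^2}$. Take a union bound over all pairs from a grid of mesh $1/k$.

Rounding $z$ and $z'$ to the grid changes each $\beta_i$ and $\beta'_i$ by at most $2/k$, so it changes $S$ and $\mathbb EY$ by $O(1)$. An indicator changes only if $\xi_i$ is within $2/k$ of the corresponding value at the grid point. The number of such indices has mean $O(1)$. By Chernoff's bound, it is $O(L^2)$ at all grid points, except with negligible probability. The total error is $O(L^2\sqrt{1+S})$, and $\sqrt M\ge L^3$. □

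Let $R=N-\mathbb EN$. Let $\mathcal G$ be the event that

$$|R(z)-R(z')|\le2M\sqrt{1+d(z,z')}\quad\text{for all }z,z'\in Z, \tag{7}$$

and that $|I(C)|\le M^2\rho$ for every cell $C$ of every size $\rho$. The complement of $\mathcal G$ has negligible probability. Indeed, (7) follows from Lemma 3.1 and (2). The second condition follows from Chernoff's bound, because $\mathbb E|I(C)|\le16M\rho$.

**Lemma 3.2.** *On $\mathcal G$, $|N-A_C|\le E_\rho$ throughout every cell $C$ of size $\rho$. Moreover, if $s=\infty$, there is a deterministic polynomial $Q$ of degree at most $L^3$ with $|\mathbb EN-Q|\le1$ on $Z$.*

*Proof.* We have $\mathbb EN=\sum_iG_i\circ b_i$, where $G_i$ is the distribution function of $\xi_i$.

If $s=\infty$, replace $G_i$ by its Taylor polynomial of degree $L^2$ at 0. By (6), the error on $[-1,1]$ is at most $2^{-L^2}\le1/k$. This gives $Q$.

If $s$ is finite, use the Taylor polynomial of degree $s-1$ at $b_i(w_C)$. By (6) and (2), the total error on $C$ is at most

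$$\sum_i|b_i(z)-b_i(w_C)|^s\le2M\rho\,\Gamma^{1-s}\le3M\sqrt{\Gamma\rho}.$$

The last inequality uses $\Gamma\rho\le2k\le2\Gamma^{2s}$.

In both cases, (7) gives $|R-R(w_C)|\le3M\sqrt\rho$ on $C$. Hence $N$ is within $6M\sqrt{\Gamma\rho}$ of a polynomial of degree at most $L^3$ on $C$. By (4),

$$|N-A_C|\le(1+2M)\,6M\sqrt{\Gamma\rho}\le E_\rho.\qquad\square$$

**Lemma 3.3.** *On $\mathcal G$, Algorithm 2.1 outputs a complete list, and every retained cell of size $\rho$ contains a $4E_\rho$-optimal point.*

*Proof.* Write $E=E_\rho$. We show by induction on the passes that the cell with the label of any optimal point $z=(u,t)$ is retained. Let $C\in\mathcal C$ be this cell, and let $q=\lfloor A_C(z)\rfloor$, so that $t_C(q)\le t$. Suppose that $\bar t(q+2E+1)\le t$. Lemma 3.2 and the monotonicity of $N^*$ then give

$$N^*(t)\ge q+E+1>A_C(z)+E\ge N(z),$$

a contradiction. So $C$ is retained.

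Now take any $z\in Z$ and an optimal point $z^*$ of the same level. Step 5, applied to the cell of $z^*$ with $q=N(z^*)$, outputs the point required for completeness.

Finally, suppose that $C$ is retained because of $q$, and let $z\in C$ attain $t=t_C(q)$. Then $N(z)\ge q-E$. An optimal point $z^*$ of level $t$ lies in some $C'\in\mathcal C$. Since $t<\bar t(q+2E+1)$, we have $A_{C'}(z^*)<q+2E+1$. Thus $N^*(t)\le q+3E\le N(z)+4E$. □

It remains to count the cells that contain a nearly optimal point. Fix $\rho$, and put

$$\eta=4E_\rho,\qquad D=M^8\Gamma\rho .$$

For a cell $C$ of size $\rho$, consider two events.

- $\mathcal A_C$: the cell $C$ contains an $\eta$-optimal point.
- $\mathcal B_C$: there is $z\in C$ such that $N(z')<N(z)-\eta$ for every $z'$ of the same level with $d(z',w_C)\ge D$.

The next lemma turns the first event into the second by a small deformation of the noise. It uses no information about the shape of $\mathbb EN$.

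**Lemma 3.4.** *$\mathbb P(\mathcal A_C)\le e\,\mathbb P(\mathcal B_C)$, up to a negligible additive term.*

*Proof.* Write $w=w_C$, $\theta=1/(M\sqrt D)$, and $W_i=\min\{1,\omega_iD\}$. On $[-2,2]$, define

$$\zeta_i(\xi)=\min\{|\xi-b_i(w)|,\ W_i(2-|\xi|)\},\qquad\psi_i(\xi)=\xi+\theta\zeta_i(\xi).$$

The function $\zeta_i$ is nonnegative and 1-Lipschitz, and it vanishes at $\pm2$. So $\psi_i$ is an increasing bijection of $[-2,2]$ with a 2-Lipschitz inverse, and

$$\tfrac23\theta\zeta_i(b)\le b-\psi_i^{-1}(b)\le2\theta\zeta_i(b). \tag{8}$$

*Effect on the counts.* Replacing each $\xi_i$ by $\psi_i(\xi_i)$ decreases $N(z)$ by $Y(z,z)$, where $Y$ is as in Lemma 3.1 with $\beta_i=b_i$ and $\beta_i'=\psi_i^{-1}\circ b_i$. Its mean lies between $S(z,z)/30$ and $2S(z,z)$. Let $\mathcal H$ be the event that the conclusion of that lemma holds for this $Y$.

If $z\in C$, then (2) and (8) give $S(z,z)\le4\theta M\rho\le\sqrt\rho$. Hence $Y(z,z)\le M\sqrt\rho$ on $\mathcal H$.

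Suppose instead that $d(z',w)\ge D$, and put $\delta_i=|b_i(z')-b_i(w)|$. Since $\delta_i\le2$ and $\delta_i\le\omega_id(z',w)$,

$$\zeta_i(b_i(z'))\ge\min\{\delta_i,1,\omega_iD\}\ge\frac{D\,\delta_i}{2d(z',w)}.$$

By (2), the right-hand sides add up to at least $D/2$. Thus $S(z',z')\ge\theta D/3=M^3\sqrt{\Gamma\rho}/3$. On $\mathcal H$, it follows that

$$Y(z',z')\ge \frac{S(z',z')}{60}>M\sqrt\rho+2\eta,$$

because $\eta\le56M^2\sqrt{\Gamma\rho}$ and $M$ is large. So every distant point loses more than $2\eta$ relative to every point of $C$. Consequently, $\psi=(\psi_i)_i$ maps $\mathcal A_C\cap\mathcal H$ into $\mathcal B_C$.

*Effect on the probabilities.* Let

$$\Lambda_i=\frac{\hat\pi_i(\psi_i(\xi_i))\,\psi_i'(\xi_i)}{\hat\pi_i(\xi_i)}.$$

A change of variables gives $\mathbb E\Lambda_i=1$ and

$$\mathbb P(\mathcal B_C)\ge\mathbb E\Big[\mathbf 1_{\mathcal A_C\cap\mathcal H}\prod_i\Lambda_i\Big]. \tag{9}$$

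By (6), $|\ln\Lambda_i|\le\theta(\zeta_i/2+2|\zeta_i'|)\le3\theta$. We have $\zeta_i\le2W_i$ everywhere, and $|\zeta_i'|\le W_i$ almost everywhere outside an interval of length $4W_i$. Therefore $\mathbb E(\ln\Lambda_i)^2=O(\theta^2W_i)$. Also,

$$\mathbb E\ln\Lambda_i=-\mathbb E(\Lambda_i-1-\ln\Lambda_i)\ge-\mathbb E(\ln\Lambda_i)^2 .$$

Since $\theta^2\sum_iW_i\le2/M$, the sum $\sum_i\ln\Lambda_i$ has mean at least $-O(1/M)$ and variance $O(1/M)$. Its terms are independent and bounded by $3/M$. By Bernstein's inequality, it is at least $-1$ except with negligible probability. The claim follows from (9). □

We next bound the number of events $\mathcal B_C$ that can occur together. At a single level, their cells must be close to each other. However, the maximizers move with the level, and their total motion has to be controlled.

Call a set or a function *tame* if it, or its graph, is described by sign conditions on $L^{O(1)}$ polynomials of degree $L^{O(1)}$ in $O(1)$ variables. By Fact 2.1, tameness is preserved by $O(1)$ quantifications. It is also preserved by Boolean combinations of $L^{O(1)}$ sets.

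A tame function $[0,1]\to[-A,A]$ has total variation at most $AL^{O(1)}$. To see this, consider the points near which it is not continuous and either constant or strictly monotone. They form a finite set by the monotonicity theorem [11, Chapter 3]. That set is tame, so it has $L^{O(1)}$ elements, and the function is monotone between them.

**Lemma 3.5.** *Let $A\ge1$, and let $\varphi:Z\to[-A,A]^r$ have $r=L^{O(1)}$ continuous tame components. Then $[0,1]$ can be divided into at most $AL^{O(1)}$ intervals with the following property. If $t$ and $t'$ lie in one interval, then for each $z$ of level $t$ there is $z'$ of level $t'$ with $\|\varphi(z)-\varphi(z')\|_\infty\le2$.*

*Proof.* Let $X_t$ be the image under $\varphi$ of the points of level $t$. It is compact and depends continuously on $t$ in the Hausdorff distance. Let $\chi(t)$ be the least $t'\ge t$ at which the Hausdorff distance between $X_t$ and $X_{t'}$ equals 1, with $\chi(t)=1$ if there is none. By uniform continuity, the sequence $t_0=0$, $t_{j+1}=\chi(t_j)$ reaches 1 after a finite number $J$ of steps. The intervals $[t_j,t_{j+1}]$ have the stated property.

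Let $\alpha(t)$ be a point of level $\chi(t)$ whose image is farthest from $X_t$. Let $\beta(t)$ be a point of level $t$ whose image is farthest from $X_{\chi(t)}$. Taking lexicographically least choices makes both maps tame.

For $1\le j\le J-2$, one of these two farthest distances equals 1 at $t=t_j$. Note that $\alpha(t_{j-1})$ has level $t_j$ and that $\beta(t_{j+1})$ has level $t_{j+1}$. Hence

$$\|\varphi(\alpha(t_j))-\varphi(\alpha(t_{j-1}))\|_\infty+\|\varphi(\beta(t_j))-\varphi(\beta(t_{j+1}))\|_\infty\ge1 .$$

So $J-2$ is at most the sum of the total variations of the $2r$ components of $\varphi\circ\alpha$ and $\varphi\circ\beta$. This sum is at most $AL^{O(1)}$. □

**Lemma 3.6.** *There is a division of $[0,1]$ into $J_\rho$ intervals, where*

$$J_\rho\le L^{O(1)}k/\rho\ \text{ if } s=\infty,\qquad J_\rho\le3k/\sqrt{\Gamma\rho}\ \text{ if } s<\infty,$$

*such that the following holds on $\mathcal G$. If $t$ and $t'$ lie in one interval and $z$ is optimal at level $t$, then some $\eta$-optimal point $z'$ of level $t'$ satisfies $d(z,z')\le D$.*

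*Proof.* It suffices to find a function $g$ such that, for all such $t$, $t'$, and $z$, some $z'$ of level $t'$ satisfies $d(z,z')\le D$ and

$$N(z')-g(t')\ge N^*(t)-g(t)-\eta/2. \tag{10}$$

Indeed, exchanging $t$ and $t'$ gives $N^*(t)-g(t)\ge N^*(t')-g(t')-\eta/2$, and then $z'$ is $\eta$-optimal.

For finite $s$, take $g=0$ and intervals of length at most $\sqrt{\Gamma\rho}/k$. If $z=(u,t)$, take $z'=(u,t')$. Then $d(z,z')\le\sum_i|b_i(z)-b_i(z')|\le\sqrt{\Gamma\rho}$. The means of $N(z)$ and $N(z')$ differ by at most $2\sqrt{\Gamma\rho}$, so (7) gives (10).

For $s=\infty$, take $Q$ from Lemma 3.2, and put $g(t)=\max_uQ(u,t)$ and $\tilde R=N-Q$. By (7),

$$|\tilde R(z)-\tilde R(z')|\le3M\sqrt{1+d(z,z')}\le\Theta,\qquad\text{where }\Theta=3M\sqrt{1+2k}.$$

Comparison with a maximizer of $Q$ at the same level shows that every optimal point satisfies $g(t)-Q(z)\le\Theta$. Apply Lemma 3.5 to the functions

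$$P_j(z)/\rho\qquad\text{and}\qquad\min\{g(t)-Q(z),\ \Theta+3\sqrt\rho\}/\sqrt\rho .$$

They are continuous and tame. They are also bounded by $O(Mk/\rho)$, because $\rho\le2k$.

For an optimal $z$, that lemma gives a point $z'$ with $d(z,z')\le2\rho$ at which the minimum above is at most $\Theta+2\sqrt\rho$. So the truncation is inactive at both points, and

$$g(t')-Q(z')\le g(t)-Q(z)+2\sqrt\rho .$$

Together with $|\tilde R(z)-\tilde R(z')|\le3M\sqrt{3\rho}$, this proves (10). □

Let $e_s=1$ if $s=\infty$, and $e_s=3/2+n/(2s)$ otherwise.

**Theorem 3.1.** *On a regular local problem, Algorithm 2.1 outputs a complete list except with negligible probability, and its expected number of operations is at most $k^{e_s}L^{O(1)}$. On any local problem, it performs at most $e^{O(L)}$ operations.*

*Proof.* Correctness follows from Lemma 3.3.

Fix $\rho$ and suppose that $\mathcal G$ holds. For each interval of Lemma 3.6, choose one optimal point whose level lies in that interval. Suppose that $\mathcal B_C$ holds with a witness of level $t'$. Then every $\eta$-optimal point of level $t'$ is within $d$-distance $D$ of $w_C$. By Lemma 3.6, $w_C$ is within $2D$ of one of the chosen points. So, by (3), at most $J_\rho\Gamma^{n+1}L^{O(1)}$ of the events $\mathcal B_C$ occur.

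The complement of $\mathcal G$ contributes a negligible amount to the expected number of these events. Lemmas 3.3 and 3.4 now show that the expected number of retained cells of size $\rho$ is at most $J_\rho\Gamma^{n+1}L^{O(1)}$.

Consider the work for one cell $C$. Its conflict list is extracted from that of its parent, and each $N(z^j)$ is computed from $I(C)$. By (4), $\sum_j\lambda_j=1$ on $C$, so $A_C$ has oscillation at most $4M|I(C)|$ there. Step 2 therefore needs $(1+|I(C)|)L^{O(1)}$ applications of Fact 2.1, each of cost $L^{O(1)}$. The function $\bar t$ is obtained by sorting and taking suffix minima.

Thus, on $\mathcal G$, processing the children of a retained cell of size $\rho$ costs $\rho L^{O(1)}$. Step 5 costs $L^{O(1)}$ per cell, since its conflict list has at most $M^2$ elements. The expected cost associated with size $\rho$ is then $\rho J_\rho\Gamma^{n+1}L^{O(1)}$. This is at most $kL^{O(1)}$ if $s=\infty$. If $s$ is finite, it is at most

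$$k\sqrt{\Gamma\rho}\;\Gamma^nL^{O(1)}\le k^{3/2}\Gamma^nL^{O(1)}.$$

The first pass costs $k\Gamma^{n+1}L^{O(1)}$, which obeys the same bounds, and there are $O(L)$ passes.

In all cases there are $e^{O(L)}$ cells, each of cost $(kL)^{O(1)}$. This proves the worst-case bound. It also shows that the complement of $\mathcal G$ does not affect the expected cost. □

We can now prove the main upper bound.

**Theorem 3.2.** *Suppose that Assumptions A1 and A2 hold. With probability at least $1-e^{-L}$, Algorithm 2.2 returns a global minimizer of (1) and the value $v_p$ simultaneously for all $p\ge14m/L$, and hence for all $p\ge m/2$. Its expected number of operations is at most*

$$m\,L^{O(1)}\quad\text{if }s=\infty,\qquad\qquad m^{\frac n{2s}+\frac32}\,L^{O(1)}\quad\text{if }s<\infty.$$

*Proof.* We may assume that $m>L^3$.

*Cost.* For each cube, an index belongs to the local problems of at most nine blocks. These blocks are found by bisection, and their constant contributions by sorting the $|e_i|$. So the sizes $k$ of the local problems add up to at most $mL^{O(1)}$, and constructing them costs $mL^{O(1)}$.

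Fix a block. Condition on the signs $\sigma_i$ and on which of $\xi_i<-2$, $|\xi_i|\le2$, and $\xi_i>2$ holds for each $i$. This determines the indices and the polynomials of the local problem. Its $\xi_i$ remain independent, with densities on $[-2,2]$ proportional to

$$\pi_i\big(r_i(x^0)+\sigma_i(a+h\xi)\big).$$

The argument ranges over an interval of length $4h$ that contains $y_i$ and is determined by the conditioning. If each of these intervals lies in its $H_i$, then (6) holds, because $hL\le1/2$, and Theorem 3.1 applies.

By Assumption A2, this inclusion holds in all blocks except with negligible probability. On the exceptional event, the total cost is $e^{O(L)}$. Summing the conditional expectations over the blocks, with $k^{e_s}\le m^{e_s-1}k$, gives the stated cost. Step 3 needs only sorting and suffix minima.

*Correctness.* There are at most $mL^{O(1)}$ nonempty blocks. Summing the conditional failure probabilities shows that all their lists are complete, except with negligible probability. Failure in Step 1 also has negligible probability.

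Suppose that $v_p\ge2h$, and let $x^*$ solve (1). The pair $(x^*,v_p)$ belongs to a block. That block is nonempty, because some residual at $x^*$ equals $v_p$. By (5) and completeness, it yields a triple with $\tau\le v_p$ and $q\ge p$. Every triple with $q\ge p$ satisfies $v_p\le F_p(x)\le\tau$. Hence Step 3 returns a global minimizer and $v_p$.

It remains to exclude $v_p<2h$. In that case, for some cube, at least $p$ indices have $|e_i|\le3h$. If $[y-1,y+1]\subset H_i$, then $\pi_i(y+w)\ge e^{-L|w|}\pi_i(y)$ for $|w|\le1$, and integration gives $\pi_i(y)\le L$. Therefore

$$\mathbb P(|e_i|\le3h)\le6hL+e^{-L^{3/2}}\le7/L .$$

By Chernoff's bound, at least $14m/L$ such indices occur with probability at most $e^{-7m/(3L)}\le e^{-L^2}$. There are $L^{O(1)}$ cubes. So the total failure probability is negligible, and it is at most $e^{-L}$ for $L\ge L_0$. □

The result extends to analytic models, such as the Osborne model of [1] restricted to a box, with polylogarithmic dependence on the accuracy.

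**Corollary 3.1.** *Fix an ellipse in $\mathbb C$ with foci 0 and 1. Suppose that each deterministic model $r_i$ extends holomorphically, with modulus at most $B$, to the $n$-fold product of its interior. Let $0<\epsilon<1$, and let Assumption A2 hold with $L\ge c\,(1+B+\ln(1/\epsilon))$, where $c$ depends only on $n$ and the ellipse. Then points $x^p$ with $F_p(x^p)\le v_p+\epsilon$, for all $p\ge14m/L$, are found with the probability and cost of Theorem 3.2, using at most $(L+1)^n$ evaluations of each $r_i$.*

*Proof.* Interpolate each $r_i$ on the tensor Chebyshev grid of degree $\Delta=\lfloor L/n\rfloor$ in each variable. In one variable, the error is at most $4B\varrho^{-\Delta}/(\varrho-1)$, where $\varrho>1$ is the parameter of the ellipse, and the interpolation operator has norm $O(\ln\Delta)$ [23, Theorems 8.2 and 15.2]. Interpolating one variable at a time gives an error of at most $\epsilon/2$ for a suitable $c$.

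The interpolants satisfy Assumption A1, and they change every $F_p$ by at most $\epsilon/2$. Apply Theorem 3.2 to them. □

## 4 Lower bounds

The randomized strong exponential time hypothesis (see [14]) asserts that there is no $\delta>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas with $\nu$ variables can be decided with bounded error in $O(2^{(1-\delta)\nu})$ operations.

The reductions below work in the real-number model of Section 2, with uniform random numbers available. They also work in the usual random-access model, where an algorithm reads the binary digits of the observations. In each case, the hypothesis is understood in the model of the algorithm. In this section, constants may also depend on $\kappa$, and $\nu\to\infty$.

The first lemma encodes a formula in $n$ real variables with almost no loss of resolution.

**Lemma 4.1.** *From a $\kappa$-CNF formula with $\nu$ variables, one can compute in polynomial time integers $T,W=\nu^{O(1)}$ and $U=2^{(1+o(1))\nu/n}$, linear functions $w_1,\dots,w_T:\Omega\to[0,1]$, and polynomial-time membership tests for sets $A_1,\dots,A_T\subset\{0,\dots,U\}$, with the following property. Let $0<\gamma\le1/(4WU)$, and let $\chi:\mathbb R\to[0,1]$ vanish outside $(-1,1)$ and satisfy $\chi(0)=1$. Then*

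$$\Psi(x)=\sum_{j=1}^T\sum_{a\in A_j}\chi\Big(\frac{w_j(x)-a/U}{\gamma}\Big)$$

*has maximum $T$ on $\Omega$ if the formula is satisfiable, and is at most $T-1$ otherwise.*

*Proof.* Let $b=\lceil2\log_2\nu\rceil$ and $g=\lceil\nu/(nb)\rceil$. Split the variables into $ng$ groups of at most $b$ variables, and assign $g$ groups to each coordinate. Give each group its own prime in $(2^b,2^{b+1}]$. There are enough primes for large $\nu$. Put $V=2^{(b+1)g}=2^{(1+o(1))\nu/n}$.

An integer point $X\in[0,V]^n$ defines a truth assignment: each group reads the last $b$ bits of the residue of its coordinate modulo its prime. By the Chinese remainder theorem, every assignment arises.

Suppose that a clause involves the groups with primes $q_1,\dots,q_l$ and coordinates $\alpha_1,\dots,\alpha_l$. Associate with it the form

$$\ell(X)=\sum_{i=1}^l\frac{q_1\cdots q_l}{q_i}\,X_{\alpha_i}.$$

The residue of $\ell(X)$ modulo $q_i$ determines that of $X_{\alpha_i}$. So the clause holds exactly when $\ell(X)$ belongs to a set of integers that is decidable in polynomial time. Add the $n$ forms $X_\alpha$, each with the set of all integers.

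Let $\ell_j$ and $A_j$, for $j\le T$, be the resulting forms and sets. Let $W=\nu^{O(1)}$ bound the coefficient sums of the forms. Put $U=WV$ and $w_j(x)=\ell_j(Vx)/U$, and restrict each $A_j$ to $[0,U]$.

For each $j$ the bumps have disjoint supports, so each inner sum is at most 1. A satisfying $X$ gives $\Psi(X/V)=T$.

Conversely, suppose that $\Psi(x)>T-1$. Then every inner sum is positive, so each $\ell_j(Vx)$ is within $1/(4W)$ of some $a_j\in A_j$. In particular, $Vx$ is within $1/(4W)$ of an integer point $X$. It follows that $|\ell_j(X)-a_j|\le1/2$, and thus $\ell_j(X)=a_j$. So $X$ satisfies the formula. □

**Theorem 4.1.** *Let $s\ge2$ be finite, $n>2s$, and $\epsilon>0$. Consider the instances with affine models that satisfy Assumptions A1 and A2 with $L=O(\ln m)$. Under the randomized strong exponential time hypothesis, no algorithm decides on all of them whether $v_p\le\tau$, for given $p\ge m/2$ and $\tau$, with success probability at least $0.9$ and $O(m^{n/(2s)-\epsilon})$ expected operations.*

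*Proof.* Apply Lemma 4.1 with $\gamma=1/(4WU)$ and $\chi(w)=(1-w^2)_+^{s+1}$. Define

$$g_j(w)=\gamma^s\sum_{a\in A_j}\chi\Big(\frac{w-a/U}\gamma\Big),\qquad \pi_j(y)=c_0\left[\frac1{1+(|y|-5)_+^s}+c_1g_j'(y-4)\right].$$

Here $c_0>1/14$ normalizes the first term, and $c_1>0$ is a small rational constant.

The second term has integral zero. It is supported in $[3,6]$, where the first term is at least $1/2$. The derivatives of $g_j$ up to order $s$ are bounded by a constant that depends only on $s$. Hence $\pi_j$ is a positive density whose first $s-1$ derivatives are bounded by a constant times $\pi_j$. Its tails are $O(y^{-2})$, so it meets the conditions of Assumption A2.

For each $j$, take $K$ independent observations with density $\pi_j$ and model $w_j$, so that $m=KT$. The residual of such an observation at $x$ is at most 4 with probability $8c_0+c_0c_1g_j(w_j(x))$. With $\Delta=c_0c_1\gamma^s$, the expected number of residuals that are at most 4 is

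$$8c_0m+K\Delta\,\Psi(x).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $K$ samples has uniform error above $\lambda$ with probability at most $2e^{-2K\lambda^2}$. So, with probability at least $0.95$, the count differs from its mean by at most $T\sqrt{2K\ln(40T)}$ for all $x$. Choose $K$ to be about $40T^2\ln(40T)\Delta^{-2}$. Then this error is less than $K\Delta/4$.

Let $p$ be an integer within 1 of $8c_0m+K\Delta(T-\frac12)$. Then $m/2\le p\le m$. With probability at least $0.95$, we have $v_p\le4$ if and only if the formula is satisfiable.

Up to the factor $c_0$, the densities are explicit piecewise rational functions. Each observation can thus be drawn by rejection sampling in $\nu^{O(1)}$ operations. In the bit model, the digits beyond the first $\nu^{O(1)}$ can be drawn uniformly, with $o(1)$ error in total variation for the whole instance. Finally,

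$$m=U^{2s}\nu^{O(1)}=2^{(1+o(1))2s\nu/n}.$$

Since $n>2s$, constructing the instance and running the supposed algorithm would cost $O(2^{(1-\delta)\nu})$ expected operations, with $\delta>0$ independent of $\kappa$. Stopping after a large constant multiple of this bound preserves bounded error and contradicts the hypothesis. □

The densities in that proof depend on the formula. The next result shows that a single kink in a fixed, classical density already forces the exponent to grow linearly with $n$.

**Theorem 4.2.** *Let $n>6$ and $\epsilon>0$. The conclusion of Theorem 4.1 holds with $s=2$ and the exponent $n/6-\epsilon$ for instances in which each $y_i$ is a constant plus standard Laplace noise.*

*Proof.* Let $G$ be the Laplace distribution function, and let $\tau=\nu^2$. Take an observation centered at $\tau$ whose model has the value $w\in[-2,2]$. Its residual is at most $\tau$ with probability $G(w)+O(e^{-2\tau})$. If it is centered at $-\tau$, the probability is $1-G(w)+O(e^{-2\tau})$.

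Use the data of Lemma 4.1, and let $\beta=c/(TWU)$ for a small constant $c$. For each $j$ and $a\in A_j$, put $w=w_j(x)-a/U$. Eight observations of the two kinds above have, up to $O(e^{-2\tau})$, the expected count

$$4-\big[G(w+3\beta)-3G(w+\beta)+3G(w-\beta)-G(w-3\beta)\big].$$

The function $G(w)+w_+^2/2$ has a Lipschitz second derivative, and the third difference of $w_+^2/2$ is a quadratic B-spline. So this count equals

$$4+3\beta^2\chi\big(w/(3\beta)\big)+O(\beta^3),$$

where $\chi$ is the quadratic B-spline on $[-1,1]$, scaled so that $\chi(0)=1$.

Repeat all these observations $K$ times. There are at most $T(U+1)$ pairs $(j,a)$. For small $c$, the total expected count is therefore within $K\beta^2/4$ of

$$m/2+3K\beta^2\Psi(x),$$

where $\Psi$ is defined with $\gamma=3\beta$.

As $x$ varies, the indicators of the events $f_i(x)\le\tau$ take $O(m^n)$ patterns. Symmetrization and Hoeffding's inequality thus bound the deviation of the count from its mean by $O(\sqrt{m\ln m})$, uniformly in $x$, with probability at least $0.95$. Since $m\le16KTU$, this is less than $K\beta^2/2$ for a suitable $K=U\beta^{-4}\nu^{O(1)}$. Then $m\le U^6\nu^{O(1)}$.

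Choose $p$ nearest to $m/2+3K\beta^2(T-\frac12)$. With probability at least $0.95$, we have $v_p\le\tau$ if and only if the formula is satisfiable. The proof ends as that of Theorem 4.1. □

## 5 Final remarks

Under Assumptions A1 and A2 with analytic noise, the whole curve of optimal values used in [1] to count outliers can be computed exactly, for $o\le m/2$, at a cost that is nearly linear in $m$. With noise of finite smoothness $s$, the exponent of $m$ is $n/(2s)$ up to an additive $3/2$, where the lower estimate is conditional.

These are complexity results, and no implementation is reported. The exponent of $L$ grows with $n$ and has not been optimized. The method is correct with high probability over the noise, but it does not produce a certificate of optimality. The upper bounds require every observation, including the outliers, to carry noise, and they do not cover discontinuous densities such as the uniform one.

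Three questions remain open here. One is to close the additive gap of $3/2$. Another is to locate the exponent for Laplace noise between $n/6$ and $n/4+3/2$. A third is to obtain a similar classification for the generalized order-value problems of [17].
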